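\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sRS}{\mathsf{R}^{\star}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\ccap}{cap}

\begin{document}
\title{The Price of Symmetry in DNA Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In array-based DNA synthesis, all the strands of a batch are printed as subsequences of one reference, whose length is the cost. Elishco and Huleihel showed that the periodic reference $\overline{\mathsf{ACGT}}$ is optimal to first order for large batches drawn from the maximum-entropy measure on strands with runs of length at most $k$. Their constraint is \emph{symmetric}: it is preserved by every permutation of the alphabet. We show that the theorem fails for other symmetric constraints by the largest possible margin. For fixed $k\geq1$ and alphabet size $r\geq3$, there are irreducible symmetric subsystems of the run length system on which the periodic reference loses a factor arbitrarily close to $r-r/(2k)$.

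We then determine how cheap a symmetric set of such strands can be. For length $n$, the least cost exceeds $n$ by $\Theta(n^{1/2})$ if $r=3$, by $\Theta(n^{3/4})$ if $r=4$, and by $n\exp(-\Theta(\sqrt{\log n}))$ for each fixed $r\geq5$. The same three orders give the information lost by requiring a code to be symmetric, at every fixed cost per symbol strictly between $1$ and that of the full run length system. The change after four letters occurs because the symmetric group ceases to be solvable.
\end{abstract}

\section{Introduction}

Synthetic DNA is a dense and durable storage medium, but it is expensive to write. An array-based synthesizer grows many strands at once. It steps through a \emph{reference sequence}, and in each cycle it appends the current nucleotide to a chosen subset of the strands. The reference must therefore be a common supersequence of the batch. The number of cycles is the \emph{cost}.

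Stored strands usually obey constraints that exclude error-prone patterns, most commonly a limit $k$ on the length of a homopolymer run. Elishco and Huleihel~\cite{EH} studied large batches drawn from the maximum-entropy measure of this constraint, over an alphabet of any size $r$. They showed that the periodic reference $\sRS=\overline{01\dots(r-1)}$ is optimal to first order.

Their argument relies on the run length constraint treating all letters alike. So does every constraint that depends only on which positions carry equal letters, such as a ban on short tandem repeats. We call these constraints \emph{symmetric}. One might expect $\sRS$ to be nearly optimal for all of them, since a reference that serves one strand must also serve all $r!$ of its relabelings. This paper shows that the expectation is wrong, and determines the cost that symmetry does force.

\subsection{Main Conceptual and Technical Contributions}

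Throughout, $r\geq3$ and $k\geq1$ are fixed, and the strand length $n$ grows.

Our first result is a family of examples in the model of~\cite{EH}. On every irreducible symmetric subsystem of the run length system, $\sRS$ needs between $r/2$ and $r-r/(2k)$ cycles per symbol. We construct such systems on which it needs almost the maximum, while another reference needs only $1+\epsilon$. For DNA with $k=3$, the ratio approaches $10/3$. We also show that $\sRS$ is suboptimal on symmetric subsystems whose capacity is arbitrarily close to that of the full system.

Our second result gives matching upper and lower bounds on the price of symmetry, both in cycles and in stored information. Both are governed by one extremal question: how close in edit distance can a word be to all of its relabelings? We answer it up to constant factors for $r=3,4$, and up to a constant in the exponent for $r\geq5$. For $r\leq4$, the construction uses one length scale for each step of a composition series of the symmetric group. The lower bound treats an alignment of a word with a relabeling as a map of the real line, and shows that taking commutators shrinks the displacement of such maps.

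\subsection{Related Work}

The closest work is~\cite{EH}, which extends the single batch analysis of Makarychev, R\'acz, Rashtchian and Yekhanin~\cite{MRRY} to all $k$. The latter paper observes that the costs of a homopolymer-free strand under $\sRS$ and under its reverse have a constant sum. Lemma~\ref{lem:periodic} is a version of that observation. Lenz et al.~\cite{Lenz20,LMRS} studied codes with small synthesis cost, and found the tradeoff between rate and cost for a given periodic reference. The function $h$ below is that tradeoff for $\sRS$ and is not new. Their codes are not required to be symmetric.

Words that are close to their relabelings also arise in combinatorics and ergodic theory. Blikstad~\cite{Blikstad} showed that the length-$n$ prefix of the Thue--Morse word is within edit distance $O(n/(\log n)^{\log_23})$ of its complement. Best and Peres~\cite{BP} proved that the length-$n$ words of any primitive substitution have diameter $o(n)$ in edit distance; see~\cite{ORW} for the underlying theory of loosely Bernoulli systems. Applied to a substitution on the symmetric group, their theorem already gives words within distance $o(n)$ of all their relabelings. Our construction for $r\geq5$ is a quantitative form of the shift-and-recurse argument in~\cite{Blikstad}. To our knowledge, the optimal orders, the lower bounds valid for all words, the role of solvability, and the consequences for synthesis are new.

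The lower bound borrows four classical ideas. These are Lipschitz truncation by a covering argument, the contraction of commutators near the identity as in the Zassenhaus lemma~\cite{Zass}, the argument with $3$-cycles from the Abel--Ruffini theorem, and the walk that proves the Fine--Wilf theorem~\cite{FW}.

\subsection{Organization}

Section~\ref{sec:setup} describes the model and states the results. Section~\ref{sec:proofs} reduces them to a theorem about single words and then proves that theorem. Section~\ref{sec:conc} lists some open questions.

\section{Setup and Problem Statement}\label{sec:setup}

Let $\Sigma=\{0,\dots,r-1\}$, and let $\Sym_r$ be its group of permutations. For $g\in\Sym_r$ and $w=w_1\dots w_n$, the \emph{relabeling} $gw$ is $g(w_1)\dots g(w_n)$. A set of words, or a distribution on words, is \emph{symmetric} if every $g\in\Sym_r$ preserves it. Logarithms are natural. Implied constants may depend on $r$, $k$ and the parameter $x$ introduced below.

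\begin{definition}[Cost]
For a finite set of words $\cC$, let $\cost(\cC)$ be the length of a shortest common supersequence of $\cC$. For a reference $\sR$, let $\cost_{\sR}(\cC)$ be the length of the shortest prefix of $\sR$ that is a common supersequence of $\cC$.
\end{definition}

\subsection{Constrained Systems Recap}

A \emph{constrained system} $\cS$ is the set of words read along paths in a finite directed graph with edge labels in $\Sigma$. It is \emph{irreducible} if the graph can be chosen strongly connected. We write $\cB_n(\cS)=\cS\cap\Sigma^n$ and $\ccap(\cS)=\lim_n\frac1n\log|\cB_n(\cS)|$. The \emph{run length system} $\cS_k$ consists of the words with no $k+1$ equal consecutive letters. It is irreducible and symmetric.

\subsection{Probabilistic Viewpoint}

An irreducible system $\cS$ carries a unique stationary measure $\mu$ of entropy rate $\ccap(\cS)$, and $\mu$ is the label process of a finite irreducible Markov chain~\cite{LM}. If $\cS$ is symmetric then so is $\mu$, by uniqueness. As in~\cite{EH}, a \emph{random batch} consists of $\sM$ independent strands of length $n$ drawn from $\mu$.

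\begin{lemma}\label{lem:periodic}
Let $\cS\subseteq\cS_k$ be irreducible and symmetric, and put
\[
P(\cS)=\frac r2\bigl(1+\mu(w_1=w_2)\bigr).
\]
Then $r/2\leq P(\cS)\leq r-r/(2k)$. If $\sM$ is at most polynomial in $n$, then with probability $1-o(1)$ a random batch costs $(P(\cS)+o(1))n$ under $\sRS$.
\end{lemma}

\begin{IEEEproof}
After printing $a$, the reference $\sRS$ takes $r$ cycles to print $a$ again, and $(b-a)\bmod r$ cycles to print $b\neq a$. By symmetry, the second quantity has conditional mean $r/2$. The mean number of cycles per symbol is therefore $P(\cS)$. An average along a finite irreducible Markov chain deviates from its mean by a fixed amount with exponentially small probability (see~\cite{EH}), so a union bound handles the batch. Finally, any $k$ successive adjacent pairs include an unequal pair, so $\mu(w_1=w_2)\leq1-1/k$.
\end{IEEEproof}

We parametrize the tradeoff between rate and cost by $x\in(0,1]$. Put $\alpha=x+x^2+\dots+x^{r-1}$, and let $\lambda>0$ be the number for which
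\[
p_j=\alpha x^{r(j-1)}\lambda^{-j},\qquad 1\leq j\leq k,
\]
is a probability distribution. With $\bar\ell=\sum_jjp_j$ and $\bar t=\alpha^{-1}\sum_{t=1}^{r-1}tx^t$, define
\begin{equation}\label{eq:Ch}
C(x)=r-\frac{r-\bar t}{\bar\ell},\qquad h(x)=\log\lambda+C(x)\log\frac1x .
\end{equation}
Both functions are continuous, and $C(x)\geq\bar t>1$. At $x=1$, $(p_j)$ is the distribution of run lengths under the maximum-entropy measure of $\cS_k$. Hence $h(1)=\ccap(\cS_k)$, and $C(1)=P(\cS_k)$ is the optimal cost per symbol found in~\cite{EH}. Since $\lambda\geq\alpha\geq x$, we have $p_j\leq x^{(r-1)(j-1)}$, so $C(x)\to1$ as $x\to0$. Thus $C(x)$ takes every value in $(1,P(\cS_k))$ as $x$ ranges over $(0,1)$.

\subsection{Problem Statement and Main Results}

We first ask how far from optimal $\sRS$ can be on a symmetric constraint. The upper bounds below hold for the whole set $\cB_n(\cS)$, and hence for every batch.

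\begin{theorem}[Failure of the periodic reference]\label{th:systems}
Fix $r\geq3$ and $k\geq1$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is an irreducible symmetric system $\cS\subseteq\cS_k$ of positive capacity such that, for all large $n$,
\[
\cost(\cB_n(\cS))\leq(1+\epsilon)n,\qquad P(\cS)\geq r-\frac r{2k}-\epsilon .
\]
\item[(b)] For every $x\in(0,1)$ there is $\gamma>0$ with the following property. For every $\epsilon>0$ there is an irreducible symmetric system $\cS\subseteq\cS_k$ such that, for all large $n$,
\[
\ccap(\cS)\geq h(x)-\epsilon,\qquad \cost(\cB_n(\cS))\leq(C(x)+\epsilon)n,\qquad P(\cS)\geq C(x)+\gamma .
\]
\end{enumerate}
\end{theorem}

Every batch costs at least $n$, so by Lemma~\ref{lem:periodic} the ratio in (a) cannot be increased. Taking $x$ near $1$ in (b) shows that an arbitrarily small loss of capacity is enough to make $\sRS$ suboptimal.

\begin{example}
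For homopolymer-free DNA ($r=4$, $k=1$), $\sRS$ uses $2$ cycles per nucleotide on every irreducible symmetric subsystem. With $x=1/2$, part (b) gives such a subsystem that stores more than $1.37$ bits per nucleotide, out of a possible $\log_23\approx1.58$, and needs only $11/7+\epsilon$ cycles per nucleotide.
\end{example}

We next ask how much symmetry must cost at length $n$. Let $A(n,x)$ be the largest size of a set $\cC\subseteq\cB_n(\cS_k)$ with $\cost(\cC)\leq C(x)n$. Let $A^{\rm sym}(n,x)$ be the same maximum over symmetric sets.

\begin{theorem}[Price of symmetry]\label{th:price}
Fix $r\geq3$, $k\geq1$ and $x\in(0,1)$. As $n\to\infty$, each of the quantities
\begin{enumerate}
\item[(i)] $\min\{\cost(\cC):\cC\subseteq\cB_n(\cS_k)\text{ nonempty and symmetric}\}-n$,
\item[(ii)] $nh(x)-\log A^{\rm sym}(n,x)$
\end{enumerate}
is
\begin{equation}\label{eq:order}
\begin{cases}
\Theta(n^{1/2}),& r=3,\\
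\Theta(n^{3/4}),& r=4,\\
n\exp\bigl(-\Theta(\sqrt{\log n})\bigr),& r\geq5.
\end{cases}
\end{equation}
Without symmetry, $\log A(n,x)=nh(x)+o(\sqrt n)$.
\end{theorem}

The lower bounds persist for random batches, even if the source depends on $n$ and the reference is chosen after the batch is seen.

\begin{corollary}\label{cor:random}
Let $r,k,x$ be as in Theorem~\ref{th:price}. Draw $\sM$ independent strands from any symmetric distribution $\nu$ on $\cB_n(\cS_k)$.
\begin{enumerate}
\item[(i)] With probability at least $1-2^{1-\sM}$, their cost exceeds $n$ by at least a quantity of order~\eqref{eq:order}.
\item[(ii)] If $\sM\geq n^2$ and their cost is at most $C(x)n$ with probability at least $1/2$, then the entropy of $\nu$ satisfies $H(\nu)\leq\log A^{\rm sym}(n,x)+O(1)$.
\end{enumerate}
\end{corollary}

\section{Proofs of Theorems~\ref{th:systems} and~\ref{th:price}}\label{sec:proofs}

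We begin by stating Theorem~\ref{th:words}, which gives the least possible distance between a word and its relabelings. We deduce all the results of Section~\ref{sec:setup} from it, and prove it last. We abbreviate $C=C(x)$ and $h=h(x)$.

\subsection{The Distance from a Word to Its Relabelings}

For $u,v\in\Sigma^n$, let $d(u,v)$ be $n$ minus the length of a longest common subsequence. This is half the insertion--deletion distance, so it is a metric. Directly from the definition,
\[
d(gu,gv)=d(u,v),\qquad d(uu',vv')\leq d(u,v)+d(u',v'),\qquad d(uu',u'u)\leq|u| .
\]

\begin{lemma}\label{lem:metric}
Let $u,v,v_1,\dots,v_m\in\Sigma^n$.
\begin{enumerate}
\item[(a)] Prefixes of $u$ and $v$ of equal length are at distance at most $d(u,v)$.
\item[(b)] $n+\max_id(u,v_i)\leq\cost(\{u,v_1,\dots,v_m\})\leq n+\sum_id(u,v_i)$.
\item[(c)] If $u$ and $v$ have no common contiguous subword of length $2$, then $d(u,v)\geq(n-1)/3$.
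\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Matched pairs of an optimal alignment do not cross. So for one of the two prefixes, all of its matched letters are matched inside the other prefix. It has at most $d(u,v)$ unmatched letters.

(b) Embeddings of $u$ and $v_i$ in a word of length $T$ share at least $2n-T$ positions, which gives the lower bound. A supersequence of $u$ becomes a supersequence of $v_i$ after at most $d(u,v_i)$ insertions, which gives the upper bound.

(c) Between two successive matched pairs there is an unmatched letter of $u$ or of $v$. Hence $n-d(u,v)-1\leq2d(u,v)$.
\end{IEEEproof}

For a subgroup $G\leq\Sym_r$, put
\[
D_G(w)=\max_{g\in G}d(w,gw),\qquad D(w)=D_{\Sym_r}(w),\qquad E(n)=\min_{w\in\Sigma^n}D(w).
\]
A \emph{round} is a word that contains each letter exactly once. In a concatenation of rounds, a \emph{switch} is a pair of successive rounds that differ. Let $\rho(n)=n^{1/2}$ for $r=3$, let $\rho(n)=n^{3/4}$ for $r=4$, and let $\rho(n)=n\exp(-c_r\sqrt{\log n})$ for $r\geq5$, where $c_r>0$ is a sufficiently small constant.

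\begin{theorem}[Almost symmetric words]\label{th:words}
Fix $r\geq3$, and let $n$ be large.
\begin{enumerate}
\item[(a)] There is a concatenation of rounds $v$, of length at least $n$, that has $O(\rho(n))$ switches and satisfies $D(v)=O(\rho(n))$.
\item[(b)] $E(n)=\Omega(n^{1/2})$ if $r=3$, $E(n)=\Omega(n^{3/4})$ if $r=4$, and $E(n)\geq n\exp(-7\sqrt{\log n})$ if $r\geq5$.
\end{enumerate}
In particular, by Lemma~\ref{lem:metric}(a), $E(n)$ has order~\eqref{eq:order}.
\end{theorem}

\subsection{Theorem~\ref{th:words} Implies Theorem~\ref{th:price}}

Fix $x\in(0,1)$, and define
\[
f_j=p_1+\dots+p_{k+1-j}\quad(1\leq j\leq k),\qquad f_{k+1}=0 .
\]
Since $\lambda p_1=\alpha$ and $\lambda p_{i+1}=x^rp_i$, we have
\begin{equation}\label{eq:eig}
1=f_1>f_2>\dots>f_{k+1}=0,\qquad \lambda f_j=\alpha+x^rf_{j+1}.
\end{equation}
This is a tilted form of the monotone Perron eigenvector of~\cite{EH}. We use it to show that two references with many common subsequences must be close.

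\begin{lemma}\label{lem:converse}
There is $\beta>0$, depending only on $r,k,x$, such that the following holds. If every word of a nonempty set $\cC\subseteq\cB_n(\cS_k)$ is a subsequence of both $\sR,\sR'\in\Sigma^T$, then
\[
\log|\cC|\leq n\log\lambda+T\log\frac1x-\beta\,d(\sR,\sR')+O(1).
\]
\end{lemma}

\begin{IEEEproof}
Extend both references by $\sRS$. For a nonempty word $w\in\cS_k$, put $\tau(w)=\cost_{\sR}(\{w\})$ and $\tau'(w)=\cost_{\sR'}(\{w\})$. Suppose that the last run of $w$ is $a^j$. Let $t_b$ be the distance from position $\tau(w)$ of $\sR$ to the next occurrence of the letter $b$. The $t_b$ are distinct positive integers, and $\tau(wb)=\tau(w)+t_b$. Define $t'_b$ in the same way for $\sR'$. Put $\omega_a=f_{j+1}$, and $\omega_b=1$ for $b\neq a$.

Call $t$ \emph{tight} if $\{t_b:b\neq a\}=\{1,\dots,r-1\}$ and, when $j<k$, also $t_a=r$. By~\eqref{eq:eig},
\[
\Phi(t)\triangleq\sum_b\omega_bx^{t_b}
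=f_{j+1}\sum_bx^{t_b}+(1-f_{j+1})\sum_{b\neq a}x^{t_b}
\leq\alpha+x^rf_{j+1}=\lambda f_j .
\]
If $t$ is not tight, then one of the two sums has a positive coefficient and is at least $x^r(1-x)$ below its maximum. In that case $\lambda f_j-\Phi(t)$ is at least a positive constant.

Call $w$ \emph{aligned} if $t$ and $t'$ are tight and $t_b=t'_b$ for all $b\neq a$. We have
\[
\Psi\triangleq\sum_b\omega_bx^{(t_b+t'_b)/2}
=\frac{\Phi(t)+\Phi(t')}2-\frac12\sum_b\omega_b\bigl(x^{t_b/2}-x^{t'_b/2}\bigr)^2\leq\lambda f_j .
\]
If $w$ is not aligned, then either one of $t,t'$ is not tight, or some $b\neq a$ has $t_b\neq t'_b$ with both values below $r$. In both cases $\Psi\leq\lambda f_j-c$ for a constant $c>0$. Choose $\beta>0$ so small that $e^\beta<x^{-1/2}$ and $\sum_{m\geq1}x^{m/2}(e^{\beta m}-1)\leq c$. Since the $t_b$ are distinct, every $w$ that is not aligned satisfies
\begin{equation}\label{eq:bonus}
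\sum_b\omega_bx^{(t_b+t'_b)/2}e^{\beta t_b}\leq\Psi+c\leq\lambda f_j .
\end{equation}

For a one-letter word, put $U(w)=\tau(w)$. Then put $U(wb)=U(w)$ if $w$ is aligned, and $U(wb)=U(w)+t_b$ otherwise. Define
\[
Z(w)=f_j\,x^{(\tau(w)+\tau'(w))/2}\,e^{\beta U(w)} .
\]
The bound on $\Psi$ and~\eqref{eq:bonus} give $\sum_{b:\,wb\in\cS_k}Z(wb)\leq\lambda Z(w)$. One-letter words have $Z\leq1$. Therefore
\[
\sum_{w\in\cB_n(\cS_k)}Z(w)\leq r\lambda^{n-1}.
\]

Now let $w\in\cC$, so that $\tau(w),\tau'(w)\leq T$. When a letter is appended to an aligned prefix of $w$, the two references advance over identical segments. These segments form a common subsequence of $\sR$ and $\sR'$ of length $\tau(w)-U(w)$. Hence $d(\sR,\sR')\leq T-\tau(w)+U(w)$, and
\[
Z(w)\geq f_k\,x^T\,x^{-(T-\tau(w))/2}e^{\beta U(w)}\geq f_k\,x^Te^{\beta d(\sR,\sR')}.
\]
Summing over $\cC$ proves the lemma.
\end{IEEEproof}

For the opposite bound, call a sequence over $\{1,\dots,r\}$ \emph{admissible} if it has no $k$ consecutive entries equal to $r$. The following count is standard; see~\cite{LMRS} for much finer estimates of this kind.

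\begin{lemma}\label{lem:count}
At least $\exp(\ell h-o(\sqrt\ell))$ admissible sequences of length $\ell$ have sum at most $C\ell$.
\end{lemma}

\begin{IEEEproof}
Run a Markov chain on $\{1,\dots,k\}$, starting at $1$. From state $j$, it emits $t\in\{1,\dots,r-1\}$ and moves to $1$ with probability $x^t/(\lambda f_j)$. It emits $r$ and moves to $j+1$ with probability $x^rf_{j+1}/(\lambda f_j)$. These probabilities sum to $1$ by~\eqref{eq:eig}. The output is admissible, and a given output of length $\ell$ and sum $s$ has probability at most $x^s\lambda^{-\ell}$.

The return time to state $1$ has law $(p_j)$, so the stationary mean output is $(\bar t+r(\bar\ell-1))/\bar\ell=C$. Given the states, at least $\lfloor\ell/k\rfloor$ outputs are i.i.d.\ and nonconstant, so the asymptotic variance is positive. By the central limit theorem for finite Markov chains, for each fixed $\theta>0$ the sum lies in $[C\ell-\theta\sqrt\ell,C\ell]$ with probability bounded away from zero. The number of such outputs is thus $\Omega_\theta(\lambda^\ell x^{-C\ell+\theta\sqrt\ell})$. As $\theta$ is arbitrary, the lemma follows from~\eqref{eq:Ch}.
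\end{IEEEproof}

\begin{lemma}\label{lem:encode}
Let $\sR$ be an infinite concatenation of rounds with $s$ switches. There is an injection from the admissible sequences $J$ of length $n-1$ to $\cB_n(\cS_k)$, under which the image $w$ of $J$ satisfies $\cost_{\sR}(\{w\})\leq1+\sum_iJ_i+2r^2s$.
\end{lemma}

\begin{IEEEproof}
Start with the first letter of $\sR$, and embed the word greedily as it is built. If $J_i=r$, repeat the current letter. Otherwise, order the other $r-1$ letters by their next occurrence in $\sR$, and append the $J_i$-th. This map is injective, and its image lies in $\cS_k$.

If the current position lies in a round that equals the next round, the step takes exactly $J_i$ cycles. There are $rs$ other positions. Each is visited at most once, and a step from it takes at most $2r$ cycles.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:price}]
(i) By Lemma~\ref{lem:metric}(b), a nonempty symmetric set costs at least $n+E(n)$. Conversely, take the length-$n$ prefix of the word in Theorem~\ref{th:words}(a). Equal adjacent letters occur only at switches. Remove each such pair by changing one of its letters to a letter different from both of its neighbors. Each change increases $D$ by at most $2$. The result is a word $w\in\cB_n(\cS_1)$ with $D(w)=O(\rho(n))$. By Lemma~\ref{lem:metric}(b), the set of its relabelings costs $n+O(\rho(n))$.

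(ii) Let $T=\lfloor Cn\rfloor$. If $\cC$ is symmetric and $\sR\in\Sigma^T$ is a common supersequence of $\cC$, then so is $g\sR$ for every $g$. Some $g$ has $d(\sR,g\sR)\geq E(T)$. Lemma~\ref{lem:converse} therefore gives
\[
\log A^{\rm sym}(n,x)\leq nh-\beta E(T)+O(1).
\]

For the construction, take $v$ from Theorem~\ref{th:words}(a) with $|v|\geq T$. Let $\sR$ be $v$ followed by infinitely many copies of its last round. Let $B=\lceil K\rho(n)\rceil$, where $K$ is a large constant. Take the sequences of length $n-1-B$ counted in Lemma~\ref{lem:count}, and append $B$ ones to each. Since $\rho(n)\geq\sqrt n$, Lemma~\ref{lem:encode} turns them into a set $\cC_0\subseteq\cB_n(\cS_k)$ with
\[
\log|\cC_0|\geq nh-O(B),\qquad \cost_{\sR}(\cC_0)\leq Cn-(C-1)B+O(\rho(n)).
\]
The last error term does not depend on $K$, and $C>1$. So for large $K$, the prefix $v'$ of $v$ of length $T-r!\,D(v)$ is a common supersequence of $\cC_0$. By Lemma~\ref{lem:metric}(a) and (b), the relabelings of $v'$ have a common supersequence of length at most $T$. Thus the symmetric set $\bigcup_gg\,\cC_0$ costs at most $T$, and $\log A^{\rm sym}(n,x)\geq nh-O(\rho(n))$.

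Finally, Lemma~\ref{lem:converse} with $\sR'=\sR$ gives $\log A(n,x)\leq nh+O(1)$. Lemmas~\ref{lem:count} and~\ref{lem:encode} with $\sR=\sRS$ give $\log A(n,x)\geq nh-o(\sqrt n)$.
\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{th:systems} and Corollary~\ref{cor:random}}

We use the fact that any distribution $\nu$ on $\Sigma^n$ and any nonempty $\cC\subseteq\Sigma^n$ satisfy
\begin{equation}\label{eq:fano}
H(\nu)\leq\log2+\log|\cC|+(1-\nu(\cC))\,n\log r .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:systems}]
Let $\cW\subseteq\cB_\ell(\cS_k)$ be nonempty and symmetric. Let $\cS$ consist of the contiguous subwords of all sequences $w^{(1)}s_1w^{(2)}s_2\cdots$, where $w^{(i)}\in\cW$ and each $s_i$ is a letter different from its two neighbors. To present $\cS$, take one path for each word of $\cW$, and join the end of each path to the start of each path by edges carrying the permitted letters. This graph is strongly connected because $r\geq3$. So $\cS$ is an irreducible symmetric subsystem of $\cS_k$.

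As a reference, repeat a shortest common supersequence of $\cW$ followed by one round. We obtain
\begin{equation}\label{eq:blocks}
\ccap(\cS)\geq\frac{\log|\cW|}{\ell+1}>0,\qquad
\cost(\cB_n(\cS))\leq\Bigl(\frac n{\ell+1}+2\Bigr)\bigl(\cost(\cW)+r\bigr).
\end{equation}

(a) Theorem~\ref{th:price}(i) gives a nonempty symmetric subset of $\cB_m(\cS_1)$ of cost $m+o(m)$. Replace each letter by $k$ copies of itself, both in its words and in their supersequence. This gives a set $\cW$ with $\ell=km$ and $\cost(\cW)=\ell+o(\ell)$. In the resulting system, each period of length $km+1$ contains exactly $(k-1)m$ equal adjacent pairs. So $\mu(w_1=w_2)=(k-1)m/(km+1)$, which tends to $1-1/k$. Take $m$ large.

(b) We may assume that $\epsilon\leq\beta/6$. Let $\cW$ attain $A^{\rm sym}(\ell,x)$, with $\ell$ large. Theorem~\ref{th:price}(ii) and~\eqref{eq:blocks} give the bounds on capacity and cost.

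Write $P=P(\cS)$, fix $\theta>0$, and let $\sR$ be the prefix of $\sRS$ of length $T=\lfloor(P+\theta)n\rfloor$. Let $g(a)=-a\bmod r$. Successive letters differ by $+1$ in $\sR$ and by $-1$ in $g\sR$, so $d(\sR,g\sR)\geq(T-1)/3$ by Lemma~\ref{lem:metric}(c). By Lemma~\ref{lem:periodic} and symmetry, a random strand is a subsequence of both words with probability $1-o(1)$. Its entropy is at least $n\ccap(\cS)$. Apply~\eqref{eq:fano} and Lemma~\ref{lem:converse}, and let $n\to\infty$ and then $\theta\to0$. This gives
\[
h-\epsilon\leq\log\lambda+P\log\frac1x-\frac{\beta P}3\leq h+(P-C)\log\frac1x-\frac\beta3 .
\]
Hence $\gamma=\beta/(6\log(1/x))$ works.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:random}]
(i) Let $w$ be the first strand, and choose $g$ with $d(w,gw)\geq E(n)$. The open balls of radius $E(n)/2$ about $w$ and $gw$ are disjoint and have equal probability. So each further strand lies in the first ball with probability at most $1/2$. If any strand lies outside it, the cost is at least $n+E(n)/2$.

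(ii) Let $T=\lfloor Cn\rfloor$. By a union bound, there is $\sR\in\Sigma^T$ whose subsequences have total probability at least $(2r^T)^{-1/\sM}=1-O(1/n)$. Let $\cC$ consist of the words of $\cB_n(\cS_k)$ all of whose relabelings are subsequences of $\sR$. Then $\cC$ is symmetric, $\cost(\cC)\leq T$, and $\nu(\cC)=1-O(1/n)$. Apply~\eqref{eq:fano}.
\end{IEEEproof}

It remains to prove Theorem~\ref{th:words}.

\subsection{Proof of Theorem~\ref{th:words}(a)}

\begin{construction}
Fix an integer $m\geq2$, and let $v_0=(01\dots(r-1))^m$. For a word $v$ and a list $L=(g_0,\dots,g_{q-1})$ of permutations, put
\[
\Gamma_L(v)=\bigl((g_0v)(g_1v)\cdots(g_{q-1}v)\bigr)^m .
\]
\end{construction}

Any word $v$ obtained from $v_0$ by such steps is a concatenation of relabeled copies of $v_0$. So it is a concatenation of rounds with at most $|v|/m$ switches. Write $\bar D_G(v)=D_G(v)/|v|$, and let $\zeta$ be the cycle $a\mapsto a+1\bmod r$. Each $\zeta^iv_0$ is a cyclic shift of $v_0$ by fewer than $r$ places, so $\bar D_{\langle\zeta\rangle}(v_0)\leq1/m$.

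\begin{example}
For $r=3$, one step gives $\bigl((012)^m(021)^m\bigr)^m$, of length $6m^2$. Exchanging $1$ and $2$ shifts the whole word cyclically by $3m$ places. Applying $\zeta$ shifts each of its $2m$ blocks cyclically by at most two places. Both relabelings are at distance $O(m)$ from the word.
\end{example}

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[(a)] Let $N$ be a normal subgroup of $G\leq\Sym_r$, with $G/N$ cyclic of order $q$ and generated by $gN$. For $L=(1,g,\dots,g^{q-1})$, we have $\bar D_G(\Gamma_L(v))\leq\bar D_N(v)+1/m$.
\item[(b)] If $L$ lists all $q=r!$ permutations, then $\bar D_{\Sym_r}(\Gamma_L(v))\leq(1-1/q)\bar D_{\Sym_r}(v)+1/m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The word $u=\Gamma_L(v)$ consists of $qm$ blocks of length $|v|$, which we number from $0$. For $0\leq s<q$, let $u_s$ be obtained by moving the first $s$ blocks to the end. Then $d(u,u_s)\leq|u|/m$. With subscripts of $L$ read modulo $q$, block $i$ of $u_s$ is $g_{i+s}v$, and block $i$ of $\sigma u$ is $\sigma g_iv$. The distance between these blocks is $d(v,g_{i+s}^{-1}\sigma g_iv)$.

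In (a), given $\sigma\in G$, choose $s$ with $\sigma\in g^sN$. Then $g_{i+s}^{-1}\sigma g_i\in N$ for every $i$, so $d(u_s,\sigma u)\leq\bar D_N(v)|u|$.

In (b), choose $s$ with $g_s=\sigma g_0$. The blocks then coincide whenever $q$ divides $i$, and every other pair is at distance at most $D(v)$. In both parts, the triangle inequality finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:words}(a)]
For $r=3$, apply Lemma~\ref{lem:step}(a) to $v_0$ with $\langle\zeta\rangle\lhd\Sym_3$. The result has length $6m^2$ and $\bar D_{\Sym_3}\leq2/m$. Take $m=\lceil n^{1/2}\rceil$.

For $r=4$, let $V$ be the Klein four-group, which consists of the identity and the three double transpositions, and let $\mathfrak A_4$ be the alternating group. Apply Lemma~\ref{lem:step}(a) three times, along
\[
\langle\zeta^2\rangle\lhd V\lhd\mathfrak A_4\lhd\Sym_4 .
\]
The quotients have orders $2,3,2$. The result has length $48m^4$ and $\bar D_{\Sym_4}\leq4/m$. Take $m=\lceil n^{1/4}\rceil$.

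For $r\geq5$, apply Lemma~\ref{lem:step}(b) $J=\lceil q\log m\rceil$ times. The result satisfies
\[
\bar D_{\Sym_r}\leq(1-1/q)^J+q/m\leq(q+1)/m ,
\]
and its length is $rm(qm)^J=\exp(O(\log^2m))$. Take $m=\lceil\exp(c_r\sqrt{\log n})\rceil$, with $c_r$ small enough that this length is at most $n$. Concatenate copies of the word until the length lies in $[n,2n]$. This does not increase $\bar D_{\Sym_r}$.

In every case the final word has length $O(n)$. Both $D(v)$ and the number of switches are $O(n/m)=O(\rho(n))$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:words}(b)}

Fix any $w\in\Sigma^n$. Write $D=D(w)\geq1$ and $\delta=D/n$. We may assume that $\delta$ is below a small constant depending on $r$, since otherwise the bounds hold for large $n$.

A \emph{$g$-matching} is a strictly increasing map $\phi$ from a subset $I\subseteq\{1,\dots,n\}$ into $\{1,\dots,n\}$ such that $w_{\phi(i)}=g(w_i)$ for all $i\in I$. Its \emph{defect} is $n-|I|$. Every $g$ has a matching of defect at most $D$. The inverse of a $g$-matching is a $g^{-1}$-matching with the same defect. The composition of a $g$-matching with a $g'$-matching is a $gg'$-matching. By injectivity, its defect is at most the sum of the two defects.

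We approximate matchings by maps of the real line. For a parameter $\eta\in(0,1/2]$, put
\[
\kappa_j=2\cdot4^j\eta,\qquad \Delta_0=D,\qquad \Delta_j=D\kappa_1\kappa_2\cdots\kappa_j .
\]

\begin{definition}
A \emph{level-$j$ model} of $g$ is a pair $(\phi,F)$, where $\phi$ is a $g$-matching and $F:\mathbb R\to\mathbb R$ is an increasing bijection, such that:
\begin{enumerate}
\item[(M1)] $\phi$ has defect at most $4^jD$;
\item[(M2)] $\phi(i)$ is defined and equals $F(i)$ for all but at most $9\cdot4^jD/\eta$ positions $i$;
\item[(M3)] all difference quotients of $F$ lie in $[e^{-\kappa_j},e^{\kappa_j}]$;
\item[(M4)] $|F(y)-y|\leq\Delta_j$ for all $y\in\mathbb R$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:level0}
Every $g\in\Sym_r$ has a level-$0$ model.
\end{lemma}

\begin{IEEEproof}
Take a $g$-matching $\phi$ with domain $I$ and defect at most $D$. The displacement $u(i)=\phi(i)-i$ is the number of positions below $\phi(i)$ outside $\phi(I)$, minus the number of positions below $i$ outside $I$. Hence $|u|\leq D$, and the total variation of $u$ along $I$ is at most $2D$.

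Call a real interval $[i,i']$, with $i<i'$ in $I$, \emph{steep} if $|u(i')-u(i)|>\eta(i'-i)$. Choose a minimal subfamily of the steep intervals that has the same union. No point lies in three of its members, because among three intervals with a common point, one is covered by the other two. So the lengths of its members sum to at most $4D/\eta$, and their union contains at most $8D/\eta$ integers.

On the points of $I$ outside this union, $u$ is $\eta$-Lipschitz. Extend it from these points to a function $\tilde u$ on $\mathbb R$, linearly between them and by constants at the two ends. If there are no such points, take $\tilde u=0$. Put $F(y)=y+\tilde u(y)$. Then (M4) holds, and there are at most $D+8D/\eta\leq9D/\eta$ exceptions in (M2). The difference quotients lie in $[1-\eta,1+\eta]\subseteq[e^{-2\eta},e^{2\eta}]$.
\end{IEEEproof}

\begin{lemma}\label{lem:comm}
If $\kappa_j\leq1$ and $g,g'$ have level-$j$ models, then $[g,g']=gg'g^{-1}g'^{-1}$ has a level-$(j+1)$ model.
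\end{lemma}

\begin{IEEEproof}
Let the models be $(\phi,F)$ and $(\psi,G)$. We show that $(\phi\psi\phi^{-1}\psi^{-1},FGF^{-1}G^{-1})$ works. Inversion preserves (M1)--(M3). Under composition, the defects, the numbers of exceptional positions and the exponents in (M3) at most add. For the exceptional positions, this uses the injectivity of matchings. Thus (M1)--(M3) hold at level $j+1$.

Write $F(y)=y+u(y)$ and $G(y)=y+v(y)$. Since $e^{\kappa_j}-1\leq2\kappa_j$, both $u$ and $v$ are $2\kappa_j$-Lipschitz. The commutator sends $GF(y)$ to $FG(y)$, and
\[
|FG(y)-GF(y)|\leq|u(G(y))-u(y)|+|v(F(y))-v(y)|\leq4\kappa_j\Delta_j=\Delta_{j+1}.
\]
Every real number has the form $GF(y)$, so (M4) follows.
\end{IEEEproof}

\begin{lemma}\label{lem:one}
If $g$ has a level-$j$ model, and $g(w_i)\neq w_i$ at more than $9\cdot4^jD/\eta$ positions, then $\Delta_j\geq1$.
\end{lemma}

\begin{IEEEproof}
At one of these positions we have $F(i)=\phi(i)$. Since $w_{\phi(i)}\neq w_i$, this is an integer different from $i$.
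\end{IEEEproof}

Composing permutations from right to left, we have
\[
[(0\,1),(1\,2)]=(0\,2\,1),\qquad
[(0\,1\,2),(0\,1\,3)]=(0\,1)(2\,3),\qquad
[(0\,1\,2),(2\,3\,4)]=(0\,3\,2).
\]
By conjugation, every $3$-cycle is a commutator, and every double transposition is a commutator of $3$-cycles. When $r\geq5$, every $3$-cycle is itself a commutator of $3$-cycles.

\begin{IEEEproof}[Proof of Theorem~\ref{th:words}(b)]
\emph{Case $r=3$.} Take $\eta=72\delta$. A $3$-cycle has a level-$1$ model with at most $n/2$ exceptional positions, and it moves every letter. Lemma~\ref{lem:one} gives $1\leq\Delta_1=8\eta D=576D^2/n$.

\emph{Case $r=4$.} Take $\eta=1152\delta$, and put
\begin{equation}\label{eq:Delta}
\Delta=\Delta_2=256\eta^2D=O(D^3/n^2).
\end{equation}
The permutations $a=(0\,1)(2\,3)$ and $b=(0\,2)(1\,3)$ have level-$2$ models, each with at most $n/8$ exceptional positions. Let $\phi_a$ and $\phi_b$ be their matchings. By Lemma~\ref{lem:one}, $\Delta\geq1$. At $3n/4$ or more positions, both matchings are defined and have displacement at most $\Delta$ in absolute value.

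Call a position $p$ a \emph{break} of a matching $\phi$ unless $\phi(p)$ and $\phi(p+1)$ are defined and consecutive. A matching of defect $D'$ has $n-D'-1$ pairs of successive points in its domain. At most $2D'$ of these pairs skip a position in the domain or in the range. So the matching has at most $3D'+1$ breaks. By (M1), $\phi_a$ and $\phi_b$ together have at most $100D$ breaks. Each break is within distance $2\Delta$ of at most $5\Delta$ positions.

Suppose that $500D\Delta<3n/4$. Then some position $i$ has no break within distance $2\Delta$, and satisfies $\phi_a(i)=i\pm s$ and $\phi_b(i)=i\pm t$ with integers $0\leq s,t\leq\Delta$. As $a$ and $b$ fix no letter, $s,t\geq1$. Both matchings are defined and act as translations on $W=\{i,\dots,i+s+t-1\}$. Since $a$ and $b$ are involutions, positions $p,p'\in W$ satisfy
\[
w_{p'}=a(w_p)\ \text{ if }|p'-p|=s,\qquad w_{p'}=b(w_p)\ \text{ if }|p'-p|=t .
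\]
Walk in $W$ from $i$, adding $s$ when the result stays in $W$ and subtracting $t$ otherwise. This is rotation by $s$ modulo $s+t$. It first returns to $i$ after $t'=t/\gcd(s,t)$ additions and $s'=s/\gcd(s,t)$ subtractions. Since $a$ and $b$ commute, $a^{t'}b^{s'}$ fixes the letter $w_i$. But $s'$ and $t'$ are coprime, so this permutation is $a$, $b$ or $ab$, and none of them fixes a letter. This contradiction shows that $D\Delta=\Omega(n)$. By~\eqref{eq:Delta}, $D^4=\Omega(n^3)$.

\emph{Case $r\geq5$.} Take $\eta=\sqrt\delta$, and let $J$ be the largest integer with $4^J\leq\delta^{-1/4}$. Since $\delta$ is small, we have $J\geq\frac16\log(1/\delta)$, and $\kappa_j\leq2\delta^{1/4}\leq\delta^{1/8}$ for all $j\leq J$. By Lemma~\ref{lem:comm} and induction, every $3$-cycle has a level-$J$ model. The bound on its exceptional positions is
\[
9\cdot4^JD/\eta\leq9\delta^{1/4}n<n/r .
\]
Apply Lemma~\ref{lem:one} to a $3$-cycle that moves the most frequent letter of $w$. We get $1\leq\Delta_J\leq n\delta^{J/8}$. Hence $\log^2(1/\delta)\leq48\log n$, and $D\geq n\exp(-7\sqrt{\log n})$.
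\end{IEEEproof}

\section{Conclusion and Outlook}\label{sec:conc}

For $r\geq3$, the optimality of the periodic reference does not pass from the run length system to its symmetric subsystems. A reference that changes its cyclic order on several scales can serve all relabelings at once, so symmetry costs nothing to first order. Its second-order cost is polynomially smaller than $n$ for three and four letters, and for no larger alphabet.

Several questions remain. For $r\geq5$ we have not found the constant multiplying $\sqrt{\log n}$. For constraints such as GC-balance, which are preserved only by a subgroup of $\Sym_r$, the natural quantity is $\min_wD_G(w)$. Lemma~\ref{lem:step}(a) gives a power saving for every solvable $G$, but we do not know the best exponent in general. Finally, our results are asymptotic, and the systems in Theorem~\ref{th:systems} use long blocks. It would be useful to know how much of the gain survives at the strand lengths used in practice.

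\end{document}
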